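# An Unknown Symmetry That Fixes Only the Origin Reveals Linear Selection Bias in Θ(d² log d) Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry of a population can expose selection bias in a single dataset. We determine how much data this takes. Let a distribution on $\mathbb R^d$ be invariant under an unknown compact group of linear maps that fixes only the origin, and let an unknown halfspace possibly remove at least a fraction $\alpha$ of it. For $1/d\le\alpha<1/2$, deciding whether this happened takes $\Theta(d^2\log d/\alpha)$ samples in the worst case. The lower bound already holds for Gaussian mixtures with one orthogonal symmetry. The upper bound is attained by a linear program that never estimates the symmetry and needs neither a density nor moments. With $\alpha$ measured through the Hellinger affinity, the same rate holds when selection is subject to unknown log-concave noise.

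## Introduction

One dataset can reveal that it is unrepresentative only if something is known about the population. Kaltenpoth and Vreeken [2023] proposed that knowing of an invariance may be enough, since linear selection tends to break it. Their method INV searches for an orthogonal matrix that nearly preserves the data, and then locates the region where data is missing.

For example, take $d+1$ exchangeable measurements per subject, subtract their average, and record the result in unknown linear coordinates. The population may be skewed, multimodal and heavy-tailed. It still has a linear symmetry that fixes only the origin, although we do not know which one.

The theory behind INV concerns infinite data, and its non-parametric part concerns noiseless selection. It leaves open whether any sample size suffices for all symmetric populations. There is reason for doubt because, as we will see, no sample size suffices to learn the symmetry.

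We show that selection can nevertheless be detected, and we find the limit that no method can pass. Throughout, symmetries are linear and fix only the origin. We make three contributions.

1. **A lower bound:** Every test needs $\Omega(d^2\log d/\alpha)$ samples to detect that a halfspace has removed a fraction $\alpha<1/2$ of a population with an unknown symmetry.
2. **A matching test:** One linear program attains this rate for $\alpha\ge1/d$. It works for every such population, with no selection noise or with unknown log-concave noise.
3. **The source of the cost:** If the group is known to have at most $k$ elements, the rate for constant $\alpha$ is $d\min(k,d)$, up to a factor $\log d$.

We first define the problem, then state our results and describe the test. Related work and a discussion follow. All proofs are in the appendix.

## Preliminaries

We fix notation and then describe the populations and selection mechanisms we allow.

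### Notation

The dimension is $d\ge2$ and the sample size is $n$. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Logarithms are natural, and TV is total variation distance. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### Symmetric Populations

**Definition 1 (Symmetric population).** *For $2\le k\le\infty$, let $\mathcal M_k$ be the set of distributions on $\mathbb R^d$ that are invariant under some compact group $G$ of invertible linear maps with $|G|\le k$ and no common fixed vector other than $0$.*

In particular, $\mathcal M_\infty$ contains every distribution invariant under an orthogonal matrix without eigenvalue $1$: take $G$ to be the closure of its powers.

Detection becomes impossible if we drop either the condition on fixed vectors or the known centre. A standard Gaussian selected along $a$ remains invariant under all orthogonal maps fixing $a$. A uniform distribution on a box, cut parallel to a face, is centrally symmetric about a new centre.

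### Selection Bias

We use the linear selection model of Kaltenpoth and Vreeken [2023],

$$Q=P(\,\cdot\mid a^\top X+a_0+\epsilon>0),$$

where the event has positive probability. The noise $\epsilon$ is independent of $X$ and either is zero or has a log-concave density. This includes Gaussian, logistic and Laplace noise of any scale.

A point $x$ is kept with probability $w(a^\top x)$, where $w(t)=\Pr(t+a_0+\epsilon>0)$. The function $w$ is non-decreasing and log-concave.

**Definition 2 (Strength).** *The strength of the selection is*

$$1-\Big(\int\sqrt{dP\,dQ}\Big)^2=\frac{\operatorname{Var}_P\sqrt{w(a^\top X)}}{\mathbb E_P\,w(a^\top X)} .$$

For noiseless selection, the strength is exactly the fraction of the population removed. In general it is at least $\mathrm{TV}(P,Q)^2$.

A test receives $n$ independent samples and must distinguish two cases.

- **No selection:** the samples come from some $P\in\mathcal M_k$.
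- **Selection:** they come from some $P\in\mathcal M_k$ after a selection of strength at least $\alpha$.

The test knows $k$ and $\alpha$, but not $P$, $G$, $a$, $a_0$ or the law of $\epsilon$. Let $n^*(d,k,\alpha)$ be the least $n$ for which some test errs with probability at most $1/10$ on every instance.

## Theory

We begin with arbitrary symmetries and then turn to groups of bounded size.

### Arbitrary Symmetries

**Theorem 1 (Sample complexity under an unknown symmetry).** *For $d\ge2$ and $0<\alpha<1/2$,*

$$c\,\frac{d^2\log d}{\alpha}\;\le\;n^*(d,\infty,\alpha)\;\le\;C\Big(\frac{d^2\log d}{\alpha}+\frac{d\log d}{\alpha^2}\Big).$$

*In particular, $n^*(d,\infty,\alpha)=\Theta(d^2\log d/\alpha)$ when $\alpha\ge1/d$. The lower bound holds even if all populations are finite mixtures of spherical Gaussians invariant under an orthogonal matrix without eigenvalue $1$, and selection is noiseless and removes less than half the mass.*

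The hard instances thus meet the assumptions of Theorem 3 of Kaltenpoth and Vreeken [2023], with the orthogonal matrices as candidate invariances. Both the boundary and the population are identifiable in them.

The lower bound combines two effects. First, an orbit can be a simplex with about $d/2$ vertices, of which a halfspace keeps only one. Removing mass $\alpha$ then leaves a trace in only $O(\alpha/d)$ of the observations. Second, these survivors can be arranged to form a *different* simplex with one vertex missing. Noticing the missing vertex takes order $d\log d$ survivors.

### Symmetries of Bounded Order

**Theorem 2 (Dependence on the size of the group).** *Let $d\ge2$, $2\le k\le\infty$, $r=\min(k,d)$ and $0<\alpha<1/2$. Then*

$$c\,\frac{rd}{\alpha}\;\le\;n^*(d,k,\alpha)\;\le\;C\,d\log d\,\Big(\frac r\alpha+\frac1{\alpha^2}\Big).$$

*The upper bound holds for all $0<\alpha<1$.*

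For $k=2$ the group must be $\{I,-I\}$, so the symmetry is known, and the cost is nearly linear in $d$. The cost grows with the size of the groups we allow and saturates at $k=d$.

### Detection Without Learning the Symmetry

The upper bounds cannot rest on first learning the symmetry. Fix any orthogonal $U$ of finite order, draw $N$ standard Gaussian points, and let $P$ be uniform on their orbits under $U$. Unless two of the $n$ samples come from the same orbit, they are independent standard Gaussians. Their law is therefore within $n^2/N$ in total variation of a law that does not depend on $U$, and $N$ is arbitrary.

Our test instead uses a property common to all the groups in Definition 1: every orbit has mean zero.

## Methods

We now describe the test and the two facts that make it work.

### A Linear Program

Let $r=\min(k,d)$ and $K=4r$. Define

$$\phi(t)=\min(2t+1,\;t,\;K),\qquad T_n=\max_{v\in\mathbb R^d}\frac1n\sum_{i=1}^n\phi(v^\top X_i).$$

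**The test reports selection if $T_n>\alpha/2$.**

Computing $T_n$ is a linear program with $n+d$ variables and $3n$ constraints. It looks for a direction in which the data has a positive clipped mean and little mass below $-1$. Its value is unchanged by invertible linear transformations of the data.

### Guarantees

**Proposition 3 (Selection makes the statistic large).** *Let $Q$ arise from $P\in\mathcal M_k$ by a selection of strength at least $\alpha$, and let $K=4r$. If $n\ge2000K/\alpha^2$, then samples from $Q$ give $T_n>\alpha/2$ with probability at least $9/10$.*

**Proposition 4 (Symmetry keeps the statistic small).** *For every $P\in\mathcal M_\infty$, $K\ge1$ and $n\ge1$, samples from $P$ satisfy*

$$T_n\le C\Big(\sqrt{\frac{d\log d}{n}}+\frac{Kd\log d}{n}\Big)$$

*with probability at least $9/10$.*

Together these give the upper bounds in Theorems 1 and 2.

Proposition 4 is the harder one, because orbits can lie at arbitrarily many scales. We split the sample into weighted layers, each with its own coordinate system that commutes with $G$. Within a layer, the positive and negative parts of every linear function nearly balance. All but $O(d\log d)$ points are fully assigned to layers, and each remaining point contributes at most $K$. The layers depend on $G$, but they appear only in the proof.

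Proposition 4 also has a geometric consequence.

**Corollary 5 (A Wendel-type theorem).** *For every $P\in\mathcal M_\infty$, the convex hull of $n\ge Cd\log d$ independent samples contains the origin with probability at least $9/10$. The order $d\log d$ is best possible.*

## Related Work

The closest work is that of Kaltenpoth and Vreeken [2023], to whom the selection model and the use of an unknown invariance are due. They give no finite-sample bounds, and their theory for noisy selection requires a Gaussian population.

Finite-sample detection of truncation has mostly been studied for a known population. De, Nadimpalli, and Servedio [2023] treat convex truncation of the standard Gaussian. De et al. [2024] treat known hypercontractive product distributions, where halfspace truncation of constant mass is detected with $O(\sqrt d)$ samples. For an unknown Gaussian under halfspace truncation, Lee, Mehrotra, and Zampetakis [2024] and Liu et al. [2026] give efficient learning algorithms. Our upper bounds assume no parametric form, product structure or moments.

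Chen et al. [2026] prove a lower bound linear in $d$ for distribution-free halfspace testing, and relate it to testing whether a distribution is supported on a halfspace. The lower bound in Theorem 2 for $k=2$ is of this kind, and we claim no novelty for that case.

Tests of invariance usually take the group as given [Chiu and Bloem-Reddy 2023] or estimate it, for instance from the covariance [Cholaquidis et al. 2026]. Our statistic is closer to empirical likelihood [Owen 1990], as its dual program reweights the sample to have mean zero.

Wendel [1962] computed the probability that a centrally symmetric sample in general position surrounds the origin. For arbitrary distributions, Hayakawa, Lyons, and Oberhauser [2023] show that $O(d/\gamma)$ samples suffice, where $\gamma$ is the halfspace depth of the origin. On $\mathcal M_\infty$ the worst-case depth has order $1/d$, so their bound gives $O(d^2)$. Corollary 5 improves this to the optimal order.

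Our proof of Proposition 4 builds on known techniques:

- The normalization comes from Lewis [1978] and is related to that of Forster [2002].
- The balance estimate adapts the $\ell_1$ sampling argument of Talagrand [1990] and Cohen and Peng [2015].
- Capping the influence of all points by shrinking a few follows Cohen et al. [2015].
- The existence proof follows the pattern used for M-estimators of scatter [Kent and Tyler 1991].

We add the group-equivariant, layered form of these tools, which applies to unweighted samples from arbitrary symmetric populations.

## Discussion and Conclusion

An unknown linear symmetry that fixes only the origin suffices to detect linear selection, without noise or with log-concave noise. At constant strength, the worst-case cost is $\Theta(d^2\log d)$ samples, and a linear program achieves it. No refinement of symmetry learning can improve this order.

The results concern detection and do not give rates for recovering the boundary or the population. Two questions about detection also remain. The bounds of Theorem 1 do not match when $\alpha$ is much smaller than $1/d$. We also have not determined the rate for an arbitrary group that is given in advance.

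## Appendix

### The Lower Bounds

A test with error at most $1/10$ forces total variation at least $4/5$ between any mixture of sample laws without selection and any mixture of sample laws with selection. We construct mixtures that are closer than this. Both constructions use the following lemma, in which $\delta_0$ is the point mass at the origin.

**Lemma 6 (Lifting).** *Let $k\ge2$ be even and let $F\subseteq\mathbb R^d$ be a subspace with $\dim F+k-2\le d$. Let $a\in F$ be a unit vector, $h>0$, and $R$ a distribution on $\{x\in F:a^\top x=h\}$. For $0<\alpha\le1/2$ put*

$$\beta=\frac{\alpha}{(1-\alpha)(k-1)}\le\frac{2\alpha}{k-1}\le 1 .$$

*Then there are an orthogonal $U$ with $U^k=I$ and no eigenvalue $1$, and a $U$-invariant $P$, such that selection on $a^\top X+\frac{h}{2(k-1)}>0$ removes mass exactly $\alpha$ and yields $(1-\beta)\delta_0+\beta R$. The support of $P$ has positive distance from the selection boundary.*

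*Proof.* Choose $F'\perp F$ of dimension $k-2$ and let $E=\mathbb Ra\oplus F'$. In $E$, take a regular simplex centred at $0$ with unit vertices $a=a^{(0)},\dots,a^{(k-1)}$. Distinct vertices have inner product $-1/(k-1)$.

Let $U$ permute these vertices cyclically and act as $-I$ on $E^\perp$. Its eigenvalues on $E$ are the $k$-th roots of unity other than $1$, and $U^k=I$ because $k$ is even.

If $x\in F$ and $a^\top x=h$, the projection of $x$ onto $E$ is $ha$. Hence $a^\top U^lx=-h/(k-1)$ for $1\le l<k$. Writing $U^lR$ for the image of $R$, set

$$P=(1-\alpha)\Big[(1-\beta)\delta_0+\beta\sum_{l=0}^{k-1}U^lR\Big].$$

This measure is $U$-invariant and has mass $(1-\alpha)(1+(k-1)\beta)=1$. The selection removes exactly the terms with $l\ge1$, whose mass is $\alpha$. On the support of $P$, $a^\top x$ takes only the values $h$, $0$ and $-h/(k-1)$. ∎

**Proof of the lower bound in Theorem 1.** Let $m=\lceil d/2\rceil+1$, and let $k$ be the even number among $\lfloor d/2\rfloor+1$ and $\lfloor d/2\rfloor+2$. Then $(m-1)+k-2\le d$. Fix $\alpha'$ with $\alpha<\alpha'<\min(2\alpha,1/2)$, and put

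$$\beta=\frac{\alpha'}{(1-\alpha')(k-1)},\qquad p=\frac{\beta}{m-1+\beta}\le\min\Big(\frac1m,\;\frac{4\alpha}{(k-1)(m-1)}\Big).$$

*The instances.* Let $u_1,\dots,u_m$ be the unit vertices of a regular simplex centred at $0$ in a subspace $F$ of dimension $m-1$. The distribution

$$P_0=(1-mp)\delta_0+p\sum_{i=1}^m\delta_{u_i}$$

is invariant under the orthogonal map that cycles the $u_i$ and acts as $-I$ on $F^\perp$. This map has no eigenvalue $1$.

Let $Q_j=P_0(\,\cdot\mid X\ne u_j)$. Then $Q_j=(1-\beta)\delta_0+\beta R_j$, where $R_j$ is uniform on the vertices other than $u_j$. These vertices satisfy $(-u_j)^\top u_i=1/(m-1)$. By Lemma 6, $Q_j$ arises from a finitely supported symmetric population $P_j$ by a noiseless selection that removes mass $\alpha'$.

*Indistinguishability.* The likelihood ratio of $\frac1m\sum_jQ_j^{\otimes n}$ to $P_0^{\otimes n}$ is

$$\Lambda=\frac{1}{m(1-p)^n}\sum_{j=1}^m\mathbf 1\{u_j\text{ is not in the sample}\}.$$

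Under $P_0^{\otimes n}$,

$$\mathbb E\Lambda^2=\frac{(1-p)^{-n}}m+\Big(1-\frac1m\Big)\frac{(1-2p)^n}{(1-p)^{2n}}\le1+\frac{(1-p)^{-n}-1}{m}.$$

Suppose $n\le(\log m)/(4p)$. As $p\le1/2$, we have $(1-p)^{-n}\le e^{2pn}\le\sqrt m$. Thus $\operatorname{Var}\Lambda\le(\sqrt m-1)/m\le1/4$, and the total variation distance is at most $\frac12\sqrt{\operatorname{Var}\Lambda}\le1/4$. The range of $n$ covered is

$$\frac{\log m}{4p}\ge\frac{(k-1)(m-1)\log m}{16\alpha}\ge c\,\frac{d^2\log d}{\alpha}.$$

*Gaussian mixtures.* Convolve $P_0,P_1,\dots,P_m$ with $N(0,\eta^2I)$. This preserves their orthogonal symmetries. No atom of $P_j$ lies on its selection boundary. Therefore, as $\eta\to0$, the removed mass tends to $\alpha'\in(\alpha,1/2)$, and the selected distribution is within $o(1)$ of $Q_j*N(0,\eta^2I)$ in total variation. Convolution cannot increase total variation, so for small $\eta$ the two sample laws are within $1/2$ of each other. ∎

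**Proof of the lower bound in Theorem 2.** This proof uses Wishart matrices, as does a lower bound of De, Nadimpalli, and Servedio [2023].

Let $k'$ be the largest even integer not exceeding $\min(k,d/2+2)$, so that $k'-1\ge cr$. Take a subspace $F$ of dimension $m=d-k'+2\ge d/2$, and let $\beta=\alpha/((1-\alpha)(k'-1))$.

For a unit vector $a\in F$, let $R_a^\pm$ be the law of $Y\pm ha$, where $Y$ is standard Gaussian on $F\cap a^\perp$. Compare

$$(1-\beta)\delta_0+\tfrac\beta2(R_a^++R_a^-)\qquad\text{and}\qquad(1-\beta)\delta_0+\beta R_a^+ .$$

The first is invariant under $-I$. By Lemma 6, the second is a selection of strength $\alpha$ from a member of $\mathcal M_k$. In both cases draw $a$ uniformly from the unit sphere of $F$.

The set of indices of non-zero samples has the same law in both cases. If $n\le m/(4\beta)$, its size $N$ is at most $m-1$ with probability at least $3/4$, by Markov's inequality. Condition on such a set.

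The joint law of the $N$ non-zero samples is invariant under the orthogonal group of $F$. Their Gram matrix is therefore sufficient for distinguishing the two cases. It equals $S+h^2\sigma\sigma^\top$, where $S$ is an $N\times N$ Wishart matrix with $m-1$ degrees of freedom and $\sigma$ is an independent sign vector. Only the law of $\sigma$ differs between the cases.

Since $N\le m-1$, the matrix $S$ has a density on the symmetric matrices. Translation is continuous in $L^1$, so both Gram laws converge in total variation to that of $S$ as $h\to0$. For small $h$, the two sample laws are thus within $1/2$ of each other. Hence $n^*\ge m/(4\beta)\ge crd/\alpha$. ∎

### Orbits

Every compact linear group is conjugate to an orthogonal one. A linear change of coordinates affects neither $T_n$ nor the form and strength of a selection. We therefore assume from now on that $G$ is orthogonal. We write $g$ for a Haar-distributed element of $G$.

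**Lemma 7.** *Let $G$ be as in Definition 1 and $r=\min(k,d)$. For $x,v\in\mathbb R^d$, the function $t(g)=v^\top gx$ satisfies $\mathbb Et=0$ and $\max|t|\le r\,\mathbb E|t|$.*

*Proof.* The vector $\mathbb E\,gx$ is fixed by $G$, so it is zero.

The second claim is the standard Nikolskii inequality. The functions $g\mapsto u^\top gx$ form a space of dimension $\rho\le r$ that is closed under left translation. Let $f_1,\dots,f_\rho$ be an orthonormal basis of it in $L^2(G)$. The sum $\sum_jf_j^2$ does not depend on the basis, so it is translation invariant and equals its mean $\rho$. By Cauchy–Schwarz, $\max t^2\le\rho\,\mathbb Et^2\le\rho\max|t|\;\mathbb E|t|$. ∎

### Proof of Proposition 3

If $w(0)=0$, then $a^\top X>0$ almost surely under $Q$. A large multiple of $a$ then gives $T_n=K>\alpha/2$. So assume $w(0)>0$.

*Choice of direction.* In the noiseless case let $b=a_0>0$. Otherwise $w$ is continuous and tends to $0$ at $-\infty$, and we choose $b>0$ with $w(-b)=w(0)/2$. Put

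$$v=a/b,\qquad W(t)=w(bt)/w(0),\qquad D(t)=\big(\sqrt{W(t)}-1\big)^2 .$$

Then $dQ/dP=W(v^\top x)/Z$, where $Z=\mathbb E_PW(v^\top X)$. The function $W$ is bounded and non-decreasing, with $W(0)=1$. Moreover,

$$W(t)\le2^t\quad(t\le-1),\qquad|\log W(t)|\le|t|\log2\quad(t>-1).\tag{1}$$

In the noiseless case this holds because $W=\mathbf 1\{t>-1\}$. In the noisy case it holds because $\log W$ is concave and agrees with $t\log2$ at $-1$ and $0$.

*Pointwise inequalities.* For $t>-1$, (1) gives

$$D=|W-1|\tanh\big(|\log W|/4\big)\le|W-1|\min(|t|,1).\tag{2}$$

For $s\ge1$ we have $2^{-s}(2s-1)\le1$ and $2^{-s}(2s-1)^2\le4$. Hence

$$W|\phi|\le1,\qquad W\phi^2\le4,\qquad D\ge(1-2^{-1/2})^2>\tfrac1{12}\qquad(t\le-1).\tag{3}$$

We claim that

$$W\phi-D\ge t\quad\text{for }t\le K,\tag{4}$$

$$W\phi-D\ge\min(t_+,K)-2\quad\text{for all }t.\tag{5}$$

For $-1<t\le K$, we have $W\phi-t=|W-1||t|\ge D$ by (2). For $t\le-1$ we have $W\le1/2$, so

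$$W\phi-t=(1-2W)|t|+W\ge1-W\ge D.$$

This proves (4). For $t>0$, (2) gives $W\phi-D\ge\phi=\min(t,K)$. For $t\le0$, both $W|\phi|$ and $D$ are at most $1$. This proves (5).

*Averaging over an orbit.* Fix $x$ and let $t=v^\top gx$, with maximum $M$ over $g$. If $M\le K$, then (4) and Lemma 7 give $\mathbb E_g(W\phi-D)\ge0$. If $M>K$, then Lemma 7 gives

$$\mathbb E_g\min(t_+,K)\ge\frac KM\,\mathbb E_gt_+=\frac K{2M}\,\mathbb E_g|t|\ge\frac K{2r}=2,$$

and (5) gives the same conclusion.

The function $W\phi-D$ is bounded and $P$ is invariant, so we may integrate over $x$. This yields

$$\mu:=\mathbb E_Q\phi(v^\top X)\ge\frac{\mathbb E_PD}{Z}\ge\frac{\operatorname{Var}_P\sqrt W}{Z}\ge\alpha.\tag{6}$$

*Concentration.* By (3) and (6), $P(v^\top X\le-1)/Z\le12\mu$. Since $|\phi|\le1$ on $[-1,0]$, (3) now gives

$$\mathbb E_Q\phi_-\le1+12\mu,\qquad\mathbb E_Q\phi_-^2\le1+48\mu,\qquad\mathbb E_Q\phi_+^2\le K\,\mathbb E_Q\phi_+\le K(1+13\mu).$$

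As $K\ge8$, we obtain $\mathbb E_Q\phi^2\le25K(1+\mu)$. By Chebyshev's inequality, the sample mean of $\phi(v^\top X_i)$ is at most $\mu/2$ with probability at most

$$\frac{100K(1+\mu)}{n\mu^2}\le\frac{200K}{n\alpha^2}\le\frac1{10}.$$

The statistic $T_n$ is at least this sample mean. ∎

### Building One Layer

The next lemma puts a family of orbits into isotropic position, while shrinking or discarding only a few of them.

**Lemma 8 (Capped equivariant Lewis weights).** *Let $z_1,\dots,z_m\in\mathbb R^d$ be non-zero and let $\tau>0$. There exist*

- *weights $\lambda_i\in[0,1]$, at most $d/\tau$ of which differ from $1$,*
- *a $G$-invariant subspace $V$ containing every $z_i$ with $\lambda_i>0$, and*
- *a positive definite map $A$ on $V$ that commutes with $G$,*

*with the following property. For the indices with $\lambda_i>0$, the numbers $c_i=\lambda_i\|Az_i\|$ and the random unit vectors $\theta_i=Agz_i/\|Az_i\|$ satisfy*

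$$c_i\le\tau,\qquad\sum_ic_i\,\mathbb E\,\theta_i\theta_i^\top=I_V.\tag{7}$$

*Proof. Pruning.* Start with $V=\mathbb R^d$ and all indices active. Suppose some invariant $V'\subsetneq V$ contains all but at most $(\dim V-\dim V')/\tau$ of the active $z_i$. Then deactivate those outside $V'$, give them weight $0$, and replace $V$ by $V'$. Repeat while possible.

Let $\ell$ be the final dimension of $V$. At most $(d-\ell)/\tau$ indices were deactivated, and if $\ell=0$ we are done. Otherwise, every invariant $V'\subsetneq V$ satisfies

$$\tau\cdot\#\{i\text{ active}:z_i\notin V'\}>\ell-\dim V'.\tag{8}$$

All sums over $i$ below run over active indices.

*A variational problem.* Let $f(s)=s$ for $0\le s\le\tau$ and $f(s)=\tau+\tau\log(s/\tau)$ for $s>\tau$. Then $f'(s)=\min(1,\tau/s)$. Over positive definite $B$ on $V$ that commute with $G$, consider

$$\Psi(B)=\sum_if\Big(\sqrt{z_i^\top Bz_i}\Big)-\tfrac12\log\det B .$$

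We show that $\Psi$ attains its infimum. Take a minimizing sequence, with eigenvalues $e^{2u_1}\ge\dots\ge e^{2u_\ell}$. Pass to a subsequence along which the corresponding eigenvectors converge to an orthonormal basis $e_1,\dots,e_\ell$.

Let $j(i)$ be the least $j$ such that $e_j$ is not orthogonal to the orbit $Gz_i$. For every $g$ we have $z_i^\top Bz_i=(gz_i)^\top B(gz_i)$. This quantity is therefore eventually at least a positive constant times $e^{2u_{j(i)}}$. So the $i$-th term of $\Psi$ is at least $\tau(u_{j(i)})_+-O(1)$ along the sequence.

Let $N_j=\#\{i:j(i)\le j\}$. The subspace $\{z\in V:Gz\perp e_1,\dots,e_j\}$ is invariant, has codimension at least $j$, and omits exactly $N_j$ active vectors. By (8), $\gamma:=\min_j(\tau N_j-j)>0$. With $u_{\ell+1}=0$, summation by parts gives

$$\begin{aligned}\Psi(B)&\ge\sum_{j=1}^\ell(\tau N_j-j)\big((u_j)_+-(u_{j+1})_+\big)+\sum_{j=1}^\ell(u_j)_--O(1)\\&\ge\gamma(u_1)_++(u_\ell)_--O(1).\end{aligned}$$

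Thus the $u_j$ stay bounded, and a further subsequence converges to a minimizer $B$.

*The first-order condition.* Put $s_i=\sqrt{z_i^\top Bz_i}$ and

$$H=\sum_i\frac{f'(s_i)}{s_i}\,\mathbb E\,(gz_i)(gz_i)^\top-B^{-1}.$$

The derivative of $\Psi$ in a symmetric direction $H'$ commuting with $G$ is $\frac12\operatorname{tr}(HH')$. The matrix $H$ is itself such a direction, so $H=0$.

Set $A=B^{1/2}$ and $\lambda_i=f'(s_i)$. Then $c_i=\min(s_i,\tau)$, and $AHA=0$ is the identity in (7). Taking traces gives $\sum_ic_i=\ell$. An active index with $\lambda_i<1$ has $c_i=\tau$, so there are at most $\ell/\tau$ of these. With the deactivated indices, at most $d/\tau$ weights differ from $1$. ∎

### Balance Within a Layer

We use two standard inequalities.

*Symmetrization and contraction* [Ledoux and Talagrand 1991]. Let $Y_i$ be independent bounded random vectors, $\sigma_i$ independent uniform signs, and $\mathcal U$ a bounded set. Then

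$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_i\big((u^\top Y_i)_+-\mathbb E(u^\top Y_i)_+\big)\Big|\le4\,\mathbb E\sup_{u\in\mathcal U}\Big|\sum_i\sigma_iu^\top Y_i\Big|.\tag{9}$$

*Bernstein's maximal inequality* [Boucheron, Lugosi, and Massart 2013]. Suppose each of $S_1,\dots,S_M$ has variance at most $\nu$ and is a sum of independent centred terms bounded in absolute value by $b$. Then

$$\mathbb E\max_j|S_j|\le\sqrt{2\nu\log(2M)}+\tfrac b3\log(2M).\tag{10}$$

From now on let $L=\log(32d^2)\le7\log d$.

**Lemma 9 (Balance).** *Take the weights of Lemma 8 with $\tau\le1/L$, and let $g_1,\dots,g_m$ be independent Haar elements. There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le112\sqrt{\tau L}$ such that, whenever $\Delta\le1/6$,*

$$\sum_i\lambda_i\,v^\top g_iz_i\le6\Delta\sum_i\lambda_i\,(v^\top g_iz_i)_-\qquad\text{for all }v\in\mathbb R^d.$$

*Proof.* If $V=\{0\}$, take $\Delta=0$. Otherwise let $\ell=\dim V$, and form each $\theta_i$ using $g_i$. Define

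$$N(u)=\sum_ic_i\,\mathbb E|u^\top\theta_i|,\qquad\Delta=\sup_{N(u)\le1}\Big|\sum_ic_i(u^\top\theta_i)_+-\tfrac12N(u)\Big|.$$

By (7), $N$ is a norm on $V$. Let $N^*$ be its dual norm.

*The inequality.* Given $v$, let $u$ be $A^{-1}$ applied to the projection of $v$ onto $V$. Then $\lambda_iv^\top g_iz_i=c_iu^\top\theta_i$. Apply the definition of $\Delta$ to $u$ and to $-u$. The positive parts sum to at most $(\frac12+\Delta)N(u)$, and the negative parts sum to at least $(\frac12-\Delta)N(u)\ge N(u)/3$. Their difference is at most $2\Delta N(u)$, which proves the inequality.

*The expectation.* Since $\mathbb E\theta_i=0$, we have $\mathbb E\sum_ic_i(u^\top\theta_i)_+=N(u)/2$. By (9),

$$\mathbb E\Delta\le4\,\mathbb EN^*(S),\qquad S=\sum_i\sigma_ic_i\theta_i .$$

We bound $N^*$ using only $M=16d^2$ linear functionals, however large $G$ is. Independently of $S$, draw $\xi_1,\dots,\xi_M$ independently from the mixture of the laws of the $\theta_i$ with weights $c_i/\ell$. Put

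$$\Gamma=\frac\ell M\sum_j\xi_j\xi_j^\top .$$

By (7), $\mathbb E\Gamma=I_V$, and $\mathbb E\|\Gamma-I_V\|_F^2\le\ell^2/M\le1/16$. So $\Gamma\succeq I_V/2$ with probability at least $3/4$. Set $\eta_j=\Gamma^{-1}\xi_j$ on this event and $\eta_j=0$ otherwise. Then $\|\eta_j\|\le2$ always.

Fix $s\in V$ and choose $u$ with $N(u)\le1$ and $u^\top s=N^*(s)$. The variable $\frac\ell M\sum_j|u^\top\xi_j|$ has mean $N(u)$, so it is at most $4$ with probability at least $3/4$. Both events hold with probability at least $1/2$, and then

$$N^*(s)=u^\top\Gamma\,\Gamma^{-1}s=\frac\ell M\sum_j(u^\top\xi_j)(\eta_j^\top s)\le4\max_j|\eta_j^\top s|.$$

Hence $N^*(s)\le8\,\mathbb E_\eta\max_j|\eta_j^\top s|$ for every $s\in V$.

Now condition on the $\eta_j$. Each $\eta_j^\top S$ is a sum of independent centred terms bounded by $2\tau$. By (7), its variance is at most $\tau\sum_ic_i\,\mathbb E(\eta_j^\top\theta_i)^2\le4\tau$. Since $\log(2M)=L$ and $\tau L\le1$, (10) gives

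$$\mathbb E\max_j|\eta_j^\top S|\le\sqrt{8\tau L}+\tfrac23\tau L\le3.5\sqrt{\tau L}.$$

Altogether, $\mathbb E\Delta\le4\cdot8\cdot3.5\sqrt{\tau L}=112\sqrt{\tau L}$. ∎

### Proof of Proposition 4

By invariance, we may generate the sample as $X_i=g_ix_i$, with the $x_i\sim P$ and the Haar elements $g_i$ all independent. Condition on the $x_i$. Ignore those equal to zero, since $\phi(0)=0$.

*The layers.* Let $c_0\in(0,1)$ be a small constant, chosen below. For $j\ge0$ put

$$\tau_j=2^{-j}c_0/L,\qquad n_j=d/\tau_j,$$

and let $J\ge0$ be least with $2n_J\ge n$.

Start with residual weights $\pi_i=1$. For $j=J,J-1,\dots,0$, apply Lemma 8 with cap $\tau_j$ to the vectors $z_i=\pi_ix_i$ with $\pi_i>0$. Assign weight $\omega_{ij}=\lambda_i\pi_i$ to layer $j$, and replace $\pi_i$ by $(1-\lambda_i)\pi_i$. Indices whose residual is already zero get $\omega_{ij}=0$.

After round $j$, at most $n_j$ residuals are positive. Before it, at most $2n_j$ are, so $\sum_i\omega_{ij}\le2n_j$. At the end,

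$$1=\pi_i+\sum_{j=0}^J\omega_{ij},\qquad\sum_i\pi_i\le n_0=dL/c_0 .$$

None of these weights depends on the $g_i$.

*Each layer contributes little.* Let $\Delta_j$ be the variable of Lemma 9 for round $j$. By Markov's inequality,

$$\Pr\Big(\max_j\Delta_j>\tfrac16\Big)\le672\sqrt{c_0}\sum_{j\ge0}2^{-j/2}\le\tfrac1{20}$$

for a suitable $c_0$. Suppose all $\Delta_j\le1/6$. Take any $v$ and write $t_i=v^\top X_i$. For all $t$ we have

$$\phi(t)\le t-(t+1)_-\qquad\text{and}\qquad t_-\le1+(t+1)_- .$$

Lemma 9 and $6\Delta_j\le1$ therefore give

$$\sum_i\omega_{ij}\phi(t_i)\le6\Delta_j\sum_i\omega_{ij}(t_i)_--\sum_i\omega_{ij}(t_i+1)_-\le6\Delta_j\sum_i\omega_{ij}\le12\Delta_jn_j .$$

Sum over the layers, use $\phi\le K$ on the residual weights, and maximize over $v$:

$$nT_n\le12\sum_{j=0}^J\Delta_jn_j+Kn_0 .$$

*Summing the layers.* By minimality of $J$, we have $n_J\le\max(n,n_0)$. Since the $n_j$ grow geometrically,

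$$\mathbb E\sum_j\Delta_jn_j\le112\sum_j\sqrt{dLn_j}\le C\big(\sqrt{ndL}+dL\big).$$

The sum exceeds twenty times this bound with probability at most $1/20$. Hence $nT_n\le C(\sqrt{ndL}+KdL)$ with conditional probability at least $9/10$. This holds for every choice of the $x_i$, and so it holds unconditionally. ∎

### Proof of the Upper Bounds and Corollary 5

Take $K=4r$ and $n\ge Cd\log d\,(r/\alpha+1/\alpha^2)$ with $C$ large enough. Without selection, Proposition 4 gives $T_n\le\alpha/2$ with probability at least $9/10$. Since $r\le d$, we also have $n\ge2000K/\alpha^2$, so Proposition 3 applies under selection. This proves the upper bound in Theorem 2. The case $k=\infty$ is the upper bound in Theorem 1.

For Corollary 5, use Proposition 4 with $K=1$. If the origin is outside the convex hull of the sample, some $v$ has $v^\top X_i\ge1$ for all $i$, so $T_n=1$. For $n\ge Cd\log d$, however, $T_n<1$ with probability at least $9/10$.

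For sharpness, let $P$ be uniform on the $d+1$ vertices of a regular simplex centred at the origin. The hull contains the origin only once every vertex has appeared. By the coupon collector bound, this takes $\Omega(d\log d)$ samples. ∎
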